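\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{center}
{\Large\textbf{Limit Laws for Markovian Stochastic Approximation\\[2pt] with Measurable Kernels}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we study the fluctuations of stochastic approximation driven by a Markov kernel that depends on the current parameter. The standard central limit theorem requires H\"older dependence, with exponent larger than $1/2$. We allow the dependence to be merely measurable, assuming a uniform spectral gap, a Lipschitz model and non-degenerate noise. We prove that the error has the order of the square root of the step-size, in every $L^q$. When the kernels have a blow-up limit at the root, the rescaled error converges in total variation to the invariant law of a divergence-form operator with measurable coefficients. For almost every position of the root this is the classical Gaussian law, so the central limit theorem needs no continuity of the kernels. At a discontinuity the limit can be non-Gaussian and biased, and every homogeneous elliptic coefficient occurs. For partially observed diffusions we deduce error bounds that are uniform in the discretization level, and the finite variance of a doubly randomized unbiased estimator of the maximum likelihood parameter.
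\end{abstract}

\section{Introduction}

Consider probability measures $\{\pi_\theta\}_{\theta\in\Theta}$ on a measurable space $(\mathsf X,\mathcal X)$, where $\Theta\subset\R^d$, and a function $H:\Theta\times\mathsf X\to\R^d$. We seek the root $\theta_\star$ of $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$. For a partially observed diffusion, $\pi_\theta$ is the law of the hidden path given the data, $h$ is the score, and $\theta_\star$ maximizes the likelihood. As $\pi_\theta$ is hard to sample, one chooses Markov kernels $K_\theta$ with $\pi_\theta K_\theta=\pi_\theta$ and step-sizes $\gamma_n$, and iterates
\[
X_{n+1}\sim K_{\theta_n}(X_n,\cdot),\qquad \theta_{n+1}=\theta_n+\gamma_nH(\theta_n,X_{n+1}).
\]
This is Markovian stochastic approximation (MSA).

Awadelkarim, Jasra and Ruzayqat \cite{ajr} run MSA with a conditional particle filter on an Euler discretization. They remove the bias by randomizing the discretization level and the number of iterations. Their proof verifies the conditions of \cite{amp}: drift, minorization and H\"older continuity of $\theta\mapsto K_\theta$. They note that the resulting bounds blow up with the level, and they leave the variance of the estimator open. This prompts the question of which properties of the sampler really determine the error of MSA.

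Regularity of $\theta\mapsto K_\theta$ is a standing hypothesis in the subject \cite{bmp,ky}. The usual proof solves a Poisson equation for each $\theta$ and compares the solutions at successive iterates. The central limit theorem of Fort \cite[Assumption A3(d)]{fort} requires a H\"older exponent larger than $1/2$ for this comparison. The convergence theorem of \cite{fmsv} allows a discontinuous $H$ but keeps a H\"older kernel, and the recent finite-time results \cite{llz,sbm} also use kernel continuity. One can avoid continuity by updating the kernel increasingly rarely (see \cite{lv}), which changes the algorithm. Discontinuous kernels are listed as an open direction in \cite[Section 6.2]{cm}. They arise whenever the sampler makes a discrete choice based on $\theta$, such as a number of particles, a blocking scheme or a leading eigenvector.

The contributions of this article are the following.
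\begin{enumerate}
\item We prove $\E|\theta_n-\theta_\star|^q=O(\gamma_n^{q/2})$ for measurable families of kernels and all step-sizes $\gamma_n\asymp n^{-\alpha}$, $0<\alpha\le1$. The kernels enter the constant only through their spectral gap.
\item When the kernels have a blow-up limit at the root, we identify the limit law of $(\theta_n-\theta_\star)/\sqrt{\gamma_n}$ and prove convergence in total variation. This is our main result. The limit density solves $\dv(D(u)\nabla G+BuG)=0$, where $D(u)$ is an autocovariance sum for the kernel used in direction $u$ from the root.
\item We deduce the classical central limit theorem, in local form, for all roots outside a Lebesgue-null set. We also exhibit non-Gaussian limits and show that every admissible $D$ occurs.
\item We obtain level-uniform rates for partially observed diffusions, and finite variance for a version of the estimator of \cite{ajr}.
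\end{enumerate}
Our hypotheses are weaker than those of \cite{fort} on the dependence of the sampler on $\theta$, but stronger elsewhere. We need a one-step spectral gap, a Lipschitz log-density for $\pi_\theta$, noise with an absolutely continuous component, and a random initial value. In particular we do not treat a discontinuous $\pi_\theta$, as produced by greedy policies. Non-Gaussian behaviour caused by a non-smooth mean field is studied in \cite{zhcx}; here it occurs even when $h$ is linear. Local limit theorems with independent noise are given in \cite{kmh}.

The proof follows the density of $(\theta_n,X_n)$ with respect to $d\theta\,\pi_\theta(dx)$. The kernel step preserves this measure, however rough the kernels are, and the parameter step almost preserves it. The use of such a measure in averaging goes back to Anosov \cite{anosov}. We bound the density by the method of Nash \cite{nash}, with exponential weights as in \cite{davies}. The limit is identified by the moment method of kinetic theory \cite{dgp}, and uniqueness uses the logarithmic test function of \cite{moser}. For symmetric Markov chains, related limits are obtained in \cite{sz}. The main new step is Lemma \ref{lem:reg}, which converts the spectral gap in $x$ into regularity of the density in $\theta$.

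Section \ref{sec:method} presents the algorithm and the main results. Section \ref{sec:diff} treats partially observed diffusions, and Section \ref{sec:ex} gives examples. The proofs of the theorems are in Appendix \ref{app}.

\section{Methodology}\label{sec:method}

\subsection{Problem Formulation}

Let $\mathcal X$ be countably generated and let $\Theta\subset\R^d$ be compact and convex. We suppose that $\pi_\theta(dx)=p_\theta(x)\lambda(dx)$, with $p_\theta>0$ and $\lambda$ $\sigma$-finite. The functions $p_\theta(x)$, $H(\theta,x)$ and $K_\theta(x,S)$, $S\in\mathcal X$, are jointly measurable in $(\theta,x)$. Set
\[
\mu(d\theta,dx)=\ind_\Theta(\theta)\,d\theta\,\pi_\theta(dx),\qquad \xi_\theta=H(\theta,\cdot)-h(\theta),
\]
and write $\pi_\star,\xi_\star$ for $\pi_{\theta_\star},\xi_{\theta_\star}$. The closed ball with centre $z$ and radius $r$ is $\ball(z,r)$. The step-sizes are $\gamma_n=c(n+1)^{-\alpha}$, with $c>0$ and $\alpha\in(0,1]$. Put $\beta=1/c$ if $\alpha=1$ and $\beta=0$ otherwise.

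As in \cite{amp,ajr}, the recursion is restarted when it leaves the parameter set or meets an extreme sample. Fix an initial law $\nu$, a constant $v\ge1$, and the envelope $V$ of (A2) below. Let $v_n=\min\{v\gamma_n^{-1/8},(2\gamma_n)^{-1}\}$.

\begin{algorithm}[h]
\caption{MSA with Random Restarts}\label{alg}
\begin{enumerate}
\item Draw $(\theta_0,X_0)\sim\nu$ and set $n=0$.
\item Draw $X'\sim K_{\theta_n}(X_n,\cdot)$ and set $\theta'=\theta_n+\gamma_nH(\theta_n,X')$.
\item If $\theta'\in\Theta$ and $V(X')\le v_n$, set $(\theta_{n+1},X_{n+1})=(\theta',X')$. Otherwise draw $(\theta_{n+1},X_{n+1})$ afresh from $\nu$; this is a restart at time $n+1$. Increase $n$ by one and go to 2.
\end{enumerate}
\end{algorithm}

\subsection{Assumptions}\label{sec:ass}

Below, $L\ge1$ is a constant.
\begin{itemize}
\item[(\textbf{A1})] There is $\kappa\in(0,1)$ such that, for all $\theta\in\Theta$, $\pi_\theta K_\theta=\pi_\theta$ and
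\[
\pi_\theta\big((K_\theta f)^2\big)\le(1-\kappa)\pi_\theta(f^2)\quad\text{for all }f\in L^2(\pi_\theta)\text{ with }\pi_\theta(f)=0 .
\]
\item[(\textbf{A2})] $V:\mathsf X\to[1,\infty)$ is measurable and $\sup_\theta\pi_\theta(V^q)<\infty$ for all $q$. For each $x$ we have $|H(\cdot,x)|\le V(x)$, the map $H(\cdot,x)$ is $V(x)$-Lipschitz, and $\theta\mapsto\log p_\theta(x)$ is $LV(x)$-Lipschitz.
\item[(\textbf{A3})] $h(\theta_\star)=0$, and there is a $C^2$ function $w:\R^d\to[0,\infty)$ with $w(\theta_\star)=0$ and $\|\nabla^2w\|\le L$ such that, for some $\omega>\beta$,
\[
w(\theta)\ge|\theta-\theta_\star|^2/L,\qquad \nabla w(\theta)\cdot h(\theta)\le-\omega\, w(\theta)\qquad(\theta\in\Theta).
\]
For some $0<M_0<M$, we have $w\ge M$ outside $\Theta$, and $\nu$ has a bounded $\mu$-density that vanishes where $w>M_0$.
\item[(\textbf{A4})] There are $r>0$ and $z_0\in\R^d$ such that $\ball(\theta_\star,3r)\subset\Theta$ and, for all $\theta\in\ball(\theta_\star,2r)$ and Borel $S\subset\ball(z_0,2r)$,
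\[
\pi_\theta\big(V\le L,\ H(\theta,\cdot)\in S\big)\ge\mathrm{Leb}(S)/L .
\]
\item[(\textbf{A5})] $h$ is differentiable at $\theta_\star$, with derivative $-A$. There is a measurable family of Markov kernels $\{K^\infty_u\}_{u\in\R^d}$ such that, for every bounded measurable $\chi$ and every $S<\infty$,
\begin{equation}\label{eq:blowup}
\lim_{\epsilon\downarrow0}\int_{|u|\le S}\pi_\star\big(|K_{\theta_\star+\epsilon u}\chi-K_u^\infty\chi|\big)\,du=0 .
\end{equation}
\end{itemize}

Of (A1--4), only (A1) involves the sampler. For reversible kernels it is a uniform absolute spectral gap. It also holds if $K_\theta(x,\cdot)\ge\kappa\pi_\theta$ for all $x$, since $K_\theta$ is then a mixture of $\pi_\theta$ and a $\pi_\theta$-invariant kernel.

Assumption (A4) can be enforced at an interior root by adding $\varepsilon\zeta$ to $H$, where $\varepsilon>0$ is arbitrary and $\zeta\sim\mathcal N(0,I)$ is drawn afresh at each step. The state becomes $(x,\zeta)$ and the envelope $V(x)+\varepsilon|\zeta|$. This preserves $h$, (A1) and (A2). To obtain (A4), condition on $x$ in a set $\{V\le L'\}$ that has probability at least $1/2$ under every $\pi_\theta$.

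\subsection{Theoretical Results}

\begin{theorem}\label{thm:rate}
Assume (A1--4). For every $q\ge1$ there is $C_q<\infty$ such that, for all $n\ge1$,
\[
\PP(\text{restart at time }n)\le C_qn^{-q},\qquad \E|\theta_n-\theta_\star|^q\le C_q\gamma_n^{q/2}.
\]
The constant depends only on $q,d,\Theta,c,\alpha,v$ and the constants and bounds in (A1--4). In particular, almost surely there are finitely many restarts and $\theta_n\to\theta_\star$.
\end{theorem}

Under (A5), define
\begin{equation}\label{eq:D}
u_n=\frac{\theta_n-\theta_\star}{\sqrt{\gamma_n}},\qquad B=A-\frac\beta2I,\qquad
D(u)=\frac12\pi_\star(\xi_\star\xi_\star^\top)+\sum_{k\ge1}\pi_\star\big([(K^\infty_u)^k\xi_\star]\,\xi_\star^\top\big).
\end{equation}
The matrix $D(u)$ need not be symmetric.

\begin{theorem}\label{thm:limit}
Assume (A1--5). Then $D$ is bounded and uniformly elliptic almost everywhere. The equation
\begin{equation}\label{eq:stat}
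\dv\big(D(u)\nabla G+Bu\,G\big)=0
\end{equation}
has exactly one weak solution $G_\infty$ among probability densities $G\in H^1_{\rm loc}(\R^d)$ that satisfy $\int G^2e^{c_0|u|}du<\infty$ for some $c_0>0$. The law of $(u_n,X_n)$ converges in total variation to $G_\infty(u)du\otimes\pi_\star$, and all moments of $u_n$ converge.
\end{theorem}

\begin{corollary}\label{cor:clt}
Assume (A1--4) and that $h$ is differentiable at $\theta_\star$. There is a Lebesgue-null set $\mathsf N$, depending only on $\{K_\theta,\pi_\theta\}_{\theta\in\Theta}$, such that the following holds if $\theta_\star\notin\mathsf N$. The law of $u_n$ converges in total variation to $\mathcal N(0,\Sigma)$, where
\[
B\Sigma+\Sigma B^\top=D_\star+D_\star^\top
\]
and $D_\star$ is given by \eqref{eq:D} with $K^\infty_u=K_{\theta_\star}$. The conclusion also holds if, for every bounded $\chi$, $K_\theta\chi\to K_{\theta_\star}\chi$ in $\pi_\star$-probability as $\theta\to\theta_\star$.
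\end{corollary}

\begin{proof}
Let $\mathcal S$ be the set of rational-valued simple functions over a countable algebra that generates $\mathcal X$, and fix $\vartheta\in\Theta$. For $\chi\in\mathcal S$, the map $\theta\mapsto K_\theta\chi$ is bounded and measurable into the separable space $L^1(\pi_\vartheta)$. Let $\mathsf N$ be the null set of points that fail to be a Lebesgue point of one of these maps. The measures $\pi_\theta$ are equivalent, so for $\theta_\star\notin\mathsf N$ we have \eqref{eq:blowup} with $K^\infty_u=K_{\theta_\star}$ and $\chi\in\mathcal S$.

By (A2) and $|p-p'|\le(p+p')|\log p-\log p'|$,
\begin{equation}\label{eq:tv}
\|\pi_\theta-\pi_{\theta'}\|_{\rm TV}\le C|\theta-\theta'|.
\end{equation}
Invariance then gives $\pi_\star(|K_\theta f|)\le\pi_\star(|f|)+C\|f\|_\infty|\theta-\theta_\star|$, which extends \eqref{eq:blowup} to all bounded $\chi$. Under the continuity hypothesis, \eqref{eq:blowup} is immediate.

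Expanding (A3) at $\theta_\star$ shows that the eigenvalues of $A$ have real part at least $\omega/2>\beta/2$. Thus \eqref{eq:stat} with constant $D=D_\star$ is the stationary equation of a stable Ornstein--Uhlenbeck process, and $\mathcal N(0,\Sigma)$ solves it.
\end{proof}

The covariance $\Sigma$ is that of \cite[Theorem 2.1]{fort}. If \eqref{eq:blowup} fails, Theorem \ref{thm:rate} still gives tightness of $u_n$, but we do not identify its limit points.

\section{Application to Partially Observed Diffusions}\label{sec:diff}

\subsection{Model}

We take the model of \cite{ajr} with a fixed initial point:
\[
dZ_t=a_\theta(Z_t)dt+\sigma(Z_t)dW_t,\qquad Z_0=x_0\in\R^{d_x},
\]
where $W$ is a $d_x$-dimensional Brownian motion. The data $y_1,\dots,y_T$ are fixed and the log-likelihood is $\ell(\theta)=\log\E_\theta\prod_{k=1}^Tg_\theta(Z_k,y_k)$. Let $\Theta^+$ be a closed ball whose interior contains $\Theta$.
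\begin{itemize}
\item[(\textbf{D1})] Uniformly in $\theta\in\Theta^+$, the functions $a_\theta$, $\sigma$ and $g_\theta(\cdot,y_k)$ are Lipschitz in $x$, $\sigma^{-1}$ is bounded, and $0<g_\theta\le\bar g<\infty$. The functions $a_\theta(x)$ and $\log g_\theta(x,y_k)$ are $C^3$ in $\theta$. They and these derivatives are bounded by a polynomial in $|x|$, uniformly in $\theta\in\Theta^+$.
\item[(\textbf{D2})] $\ell$ has exactly one critical point $\theta_\star$ in $\Theta$, and $\nabla^2\ell(\theta_\star)$ is negative definite. There is a closed ball $\Theta_0\subset\Theta$ of positive radius with $\min_{\Theta_0}\ell>\max_{\partial\Theta}\ell$.
\end{itemize}
In contrast to \cite{ajr}, $g_\theta$ need not be bounded below. Hence (D1) covers the Ornstein--Uhlenbeck model with Gaussian errors that is simulated there.

\subsubsection{Time Discretization}

Let $\Delta_l=2^{-l}$, and let $\ell_l$ be the log-likelihood when $Z$ is replaced by its Euler scheme with step $\Delta_l$. For a path $x$ on this grid, set
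\[
U_l(\theta,x)=\sum_{t}a_\theta(x_t)^\top(\sigma\sigma^\top)^{-1}(x_t)\Big\{x_{t+\Delta_l}-x_t-\frac{\Delta_l}2a_\theta(x_t)\Big\}+\sum_{k=1}^T\log g_\theta(x_k,y_k),
\]
where $t$ ranges over the grid points in $[0,T)$. The smoother $\pi^l_\theta$ has density $\exp\{U_l(\theta,\cdot)-\ell_l(\theta)\}$ with respect to the law of the driftless Euler scheme. With $H_l=\nabla_\theta U_l$, the mean field is $\nabla\ell_l$.

\subsection{Final Algorithm}

At level $l$, let $K_{\theta,l}$ be the conditional particle filter with $N\ge2$ particles, Euler proposals and multinomial resampling \cite[Algorithm 3]{ajr}. It leaves $\pi^l_\theta$ invariant \cite{adh}. The number $N$ may be any measurable function of $\theta$.

Fix $\varepsilon>0$. Run Algorithm \ref{alg} with $\gamma_n=c/(n+1)$, the field $H_l+\varepsilon\zeta$ as in Section \ref{sec:ass}, and the envelope $V_l(x)+\varepsilon|\zeta|$, where
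\[
V_l(x)=1+\sup_{\theta\in\Theta}\big(|\nabla_\theta U_l(\theta,x)|+\|\nabla^2_\theta U_l(\theta,x)\|\big).
\]
To sample from $\nu$, draw $\theta$ uniformly on $\Theta_0$ and $\zeta\sim\mathcal N(0,I)$. Then draw Euler paths until $\prod_kg_\theta(x_k,y_k)\ge\delta$, for a small fixed $\delta>0$. Denote the iterates by $\theta^l_n$.

We use the double randomization of \cite{ajr,jly}, which builds on \cite{rg}, but start the iteration count at $2^l$. Given a coarsest level $l_0$, put
\[
Y_{l,p}=\theta^l_{2^{l+p}}-\theta^{l-1}_{2^{l+p}}\qquad(l\ge l_0,\ p\ge0),
\]
with the conventions $\theta_n^{l_0-1}=0$ and $Y_{l,-1}=0$. The two levels may be coupled in any way. Draw $l\ge l_0$ and $p\ge0$ independently from $\PP_L(l)\propto2^{-l/2}(l+1)^2$ and $\PP_P(p)\propto2^{-p}(p+1)^2$, and return
\[
\widehat\theta_\star=\frac{Y_{l,p}-Y_{l,p-1}}{\PP_L(l)\PP_P(p)}.
\]

\subsection{Theoretical Results}

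\begin{theorem}\label{thm:diff}
Assume (D1--2). Let $l_0$ and $c$ be large enough and $\delta$ small enough. For $l\ge l_0$, the function $\ell_l$ has a unique maximizer $\theta^l_\star$ in $\Theta$, and for all $q\ge1$ and $n\ge1$,
\[
\sup_{l\ge l_0}\E|\theta^l_n-\theta^l_\star|^q\le C_qn^{-q/2}.
\]
Moreover $\E|\widehat\theta_\star|^2<\infty$ and $\E\widehat\theta_\star=\theta_\star$.
\end{theorem}

The constants depend on $T$. The expected cost of this randomization is infinite, and we make no claim about its efficiency.

\section{Examples}\label{sec:ex}

\subsection{Switching Between Two Samplers}

Let $d=1$, assume (A1--4), and let $h$ be differentiable at $\theta_\star$. Suppose that one sampler is used for $\theta>\theta_\star$ and another for $\theta<\theta_\star$, each continuous at $\theta_\star$ in the sense of Corollary \ref{cor:clt}. Then (A5) holds with $D(u)=D_\pm$ for $\pm u>0$. With $s_\pm^2=D_\pm/B$, the solution of \eqref{eq:stat} is
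\[
G_\infty(u)=\frac{\sqrt{2/\pi}}{s_++s_-}\exp\Big(-\frac{u^2}{2s_\pm^2}\Big),\qquad \pm u>0,
\]
because this density is in $H^1$ and satisfies $DG_\infty'+BuG_\infty=0$. Consequently
\[
\E\theta_n-\theta_\star=\big\{\sqrt{2/\pi}\,(s_+-s_-)+o(1)\big\}\sqrt{\gamma_n}.
\]
If $D_+\ne D_-$, the bias has the order of the standard deviation and points towards the less efficient sampler. For $\alpha<1$, the Polyak--Ruppert average then has a bias of order $n^{-\alpha/2}$, so its mean square error is not $O(1/n)$.

One might have expected the limit to be the invariant law of the It\^o equation $du=-Bu\,dt+\sqrt{2D(u)}\,dW$. That law has density proportional to $G_\infty/D$ and mean zero, so it is not the limit.

\subsection{Adaptive Markov Chain Monte Carlo}

Let $\pi_\theta=\pi$, $H(\theta,x)=F(x)-\theta$ and $\gamma_n=1/(n+1)$, so that $B=I/2$. After the last restart, $n\theta_n-\sum_{k=1}^nF(X_k)$ is constant. Hence, under (A1--5), $n^{-1/2}\sum_{k=1}^n\{F(X_k)-\pi(F)\}$ converges in law to $G_\infty$. By the previous example, an adaptive Monte Carlo average can be $\sqrt n$-consistent without being asymptotically normal. Symmetry can place the root on a discontinuity, for instance when the sampler favours the coordinate with the largest estimated variance and the true variances are equal.

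\subsection{Every Coefficient Occurs}

Let $D$ be any measurable, bounded and uniformly elliptic matrix field with $D(su)=D(u)$ for $s>0$. Let $B$ be any matrix whose eigenvalues have positive real part, and put $A=B+\beta I/2$. Take $\mathsf X=\R^d$, $\pi_\theta=\mathcal N(0,I)$, $H(\theta,x)=x-A\theta$ and
\[
K_\theta(x,\cdot)=\mathcal N\big(\Lambda_\theta x,\,I-\Lambda_\theta\Lambda_\theta^\top\big),\qquad \Lambda_\theta=(2D(\theta)-I)(2D(\theta)+I)^{-1}.
\]
The identity $|(2D-I)y|^2=|(2D+I)y|^2-8y\cdot Dy$ gives $\sup_\theta\|\Lambda_\theta\|<1$. By the Hermite expansion, $K_\theta$ has norm $\|\Lambda_\theta\|$ on centred functions, so (A1) holds. Assumptions (A2--5) hold with $\Theta$ a ball about $0$, $w$ a quadratic Lyapunov function, $\nu$ concentrated near $\theta=0$, and $K_u^\infty=K_u$. Formula \eqref{eq:D} gives $\frac12(I+\Lambda_u)(I-\Lambda_u)^{-1}=D(u)$.

Any limit in \eqref{eq:blowup} is invariant under dilations of $u$, up to null sets. The family of equations in Theorem \ref{thm:limit} therefore cannot be reduced.

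\appendix

\section{Proofs}\label{app}

\subsection{Structure}

Section \ref{app:not} introduces the density of the algorithm between restarts. Section \ref{app:rate} bounds this density and proves Theorem \ref{thm:rate}. Section \ref{app:limit} uses those bounds to prove Theorem \ref{thm:limit}. Section \ref{app:diff} proves Theorem \ref{thm:diff}.

\subsection{Notations}\label{app:not}

Translate so that $\theta_\star=0$. Constants $C$ may change from line to line, and the integer $n_0$ is increased finitely many times. In Sections \ref{app:not} and \ref{app:rate}, both depend only on the quantities listed in Theorem \ref{thm:rate}. We write $\gamma$ for $\gamma_n$ when $n$ is clear, and set $t_n=\sum_{k<n}\gamma_k$. For $n\ge n_0$ we have $\gamma\le1/2$ and $v_n=v\gamma^{-1/8}$. Note that
\begin{equation}\label{eq:steps}
\gamma_n/\gamma_{n+1}=1+(\beta+o(1))\gamma_n .
\end{equation}

A \emph{run} starts from $\nu$ at some time $m$ and is killed at the next restart. Fix $m$. For $n\ge m$, let $\rho_n$ be the $\mu$-density of the sub-probability law of $(\theta_n,X_n)$ in this run. Its existence is checked below. Write
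\[
\bar\rho_n(\theta)=\pi_\theta(\rho_n(\theta,\cdot)),\qquad\tilde\rho_n=\rho_n-\bar\rho_n .
\]
The pair $(\theta_n,X')$ has density $f_n=K^*\rho_n$, where $K^*$ is the adjoint in $L^2(\mu)$ of $f\mapsto K_\theta f(\theta,\cdot)$. This operator acts separately for each $\theta$ and does not increase the essential supremum. By (A1), for almost every $\theta$,
\begin{equation}\label{eq:gap}
f_n=\bar\rho_n+\tilde f_n,\qquad\pi_\theta(\tilde f_n)=0,\qquad\pi_\theta(\tilde f_n^2)\le(1-\kappa)\pi_\theta(\tilde\rho_n^2).
\end{equation}

Let $\Phi_n(\theta,x)=(\theta',x)$, where $\theta'=\theta+\gamma H(\theta,x)$, and let
\[
\mathsf A_n=\{(\theta,x):\theta,\theta'\in\Theta,\ V(x)\le v_n\}.
\]
If $V(x)\le v_n$ then $\gamma V(x)\le1/2$, so $\theta\mapsto\theta'$ is bi-Lipschitz. By the change of variables formula, $\rho_{n+1}$ exists, vanishes off $\Phi_n(\mathsf A_n)$, and satisfies on $\mathsf A_n$
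\begin{equation}\label{eq:cov}
\rho_{n+1}\circ\Phi_n=\frac{f_n}{J_n},\qquad
J_n=\det(I+\gamma\nabla_\theta H)\frac{p_{\theta'}(x)}{p_\theta(x)},\qquad
|\log J_n|\le C\gamma V^2\le C\gamma^{3/4}.
\end{equation}
By induction, every $\rho_n$ exists and is bounded. Finally, put $\psi_n=(1+w/\gamma_n)^{1/2}$ and
\[
\cE_n=\int\tilde\rho_n^2\,d\mu\ \le\ Q_n=\int\rho_n^2\,d\mu\ \le\ W_n=\int\rho_n^2e^{\psi_n}\,d\mu .
\]

\subsection{Proofs for Theorem \ref{thm:rate}}\label{app:rate}

In this section $n\ge m':=\max(m,n_0)$ and $b=(\omega-\beta)/4$.

\begin{lemma}\label{lem:energy}
Assume (A1--3). Then $Q_{n+1}\le(1+C\gamma)Q_n$ and
\begin{equation}\label{eq:energy}
W_{n+1}\le\int\rho_n^2\,e^{(1-b\gamma)\psi_n+C\gamma}\,d\mu-\frac\kappa2\cE_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be either $0$ or $\psi_{n+1}$. Since $w\ge0$ and $\|\nabla^2w\|\le L$, we have $|\nabla w|^2\le2Lw$. Hence $|\nabla\psi|\le C\gamma^{-1/2}$ and $\|\nabla^2\psi\|\le C/\gamma$. On $\mathsf A_n$, Taylor's formula and \eqref{eq:cov} give
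\[
\psi(\theta')-\log J_n=\psi(\theta)+\gamma\nabla\psi\cdot h+\gamma\nabla\psi\cdot\xi_\theta+O(\gamma V^2),
\]
and the last two terms are bounded by $C\sqrt\gamma\,V\le C\gamma^{3/8}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\int\rho_{n+1}^2e^\psi d\mu=\int_{\mathsf A_n}\frac{f_n^2}{J_n}e^{\psi(\theta')}d\mu
\le\int e^{\psi+\gamma\nabla\psi\cdot h}f_n^2(1+\Xi)\,d\mu,
\]
where $\Xi=\ind_{\{V\le v_n\}}(\gamma\nabla\psi\cdot\xi_\theta+C\gamma V^2)$.

For $n\ge n_0$ we have $|\Xi|\le\kappa/4$ and $\pi_\theta(\Xi^2)\le C\gamma$. Also $\pi_\theta(\Xi)\le C\gamma$, because $\pi_\theta(\xi_\theta)=0$ and $\pi_\theta(V\ind_{\{V>v_n\}})\le C\sqrt\gamma$. Expanding $f_n=\bar\rho_n+\tilde f_n$,
\[
\pi_\theta(f_n^2\Xi)\le C\gamma\bar\rho_n^2+C\sqrt\gamma\,\bar\rho_n\,\pi_\theta(\tilde f_n^2)^{1/2}+\frac\kappa4\pi_\theta(\tilde f_n^2)
\le C\gamma\bar\rho_n^2+\frac\kappa2\pi_\theta(\tilde f_n^2).
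\]
Together with \eqref{eq:gap}, this yields
\begin{equation}\label{eq:energy0}
\int\rho_{n+1}^2e^\psi d\mu\le\int_\Theta e^{\psi+\gamma\nabla\psi\cdot h}\Big\{(1+C\gamma)\bar\rho_n^2+\Big(1-\frac\kappa2\Big)\pi_\theta(\tilde\rho_n^2)\Big\}d\theta .
\end{equation}
The choice $\psi=0$ gives the first claim. For $\psi=\psi_{n+1}$, (A3) gives $\nabla\psi\cdot h\le-\frac\omega2(\psi-1/\psi)$, and $1\le\psi\le(\gamma_n/\gamma_{n+1})^{1/2}\psi_n$. By \eqref{eq:steps},
\[
\psi+\gamma\nabla\psi\cdot h\le(1-b\gamma)\psi_n+C\gamma .
\]
The right side is non-negative for $n\ge n_0$. Inserting it in \eqref{eq:energy0} proves \eqref{eq:energy}.
\end{proof}

The quantity $\cE_n$ measures only the dependence of $\rho_n$ on $x$. The parameter step translates $\theta$ by an amount that depends on $x$. So if $\rho_n$ and $\rho_{n+1}$ are both nearly independent of $x$, then $\bar\rho_n$ must be nearly invariant under small translations. The next lemma quantifies this.

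\begin{lemma}\label{lem:reg}
Assume (A1--4), and put $\mathcal F_n=\cE_n+\cE_{n+1}+\gamma^{3/2}Q_n$. For $|y|\le r$ and $0<s\le r$,
\begin{align}
\int_{|\theta|\le r}|\bar\rho_n(\theta+y)-\bar\rho_n(\theta)|^2d\theta&\le C(1+|y|/\gamma)^2\mathcal F_n,\label{eq:transl}\\
\int_{|\theta|\le r}\bar\rho_n^2\,d\theta&\le C(1+s/\gamma)^2\mathcal F_n+Cs^{-d}.\label{eq:nash}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, on $\mathsf A_n$,
\[
\bar\rho_{n+1}(\theta')-\bar\rho_n(\theta)=\tilde f_n+f_n(J_n^{-1}-1)-\tilde\rho_{n+1}\circ\Phi_n .
\]
The squared $L^2(\mathsf A_n,\mu)$-norms of the three terms are at most $\cE_n$, $C\gamma^{3/2}Q_n$ and $C\cE_{n+1}$. For $n\ge n_0$, the set $\{|\theta|\le2r,\,V\le L\}$ lies in $\mathsf A_n$. Therefore (A4) gives
\begin{equation}\label{eq:onestep}
\int_{|\theta|\le2r}\int_{\ball(z_0,2r)}|\bar\rho_{n+1}(\theta+\gamma z)-\bar\rho_n(\theta)|^2\,dz\,d\theta\le C\mathcal F_n .
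\end{equation}
Let $|y'|\le r\gamma$, and let $S$ and $S+y'$ be contained in $\ball(0,2r)$. For $z\in\ball(z_0,r)$ we can write $\theta+\gamma z=(\theta+y')+\gamma(z-y'/\gamma)$, with $z-y'/\gamma\in\ball(z_0,2r)$. Compare both $\bar\rho_n(\theta)$ and $\bar\rho_n(\theta+y')$ with $\bar\rho_{n+1}(\theta+\gamma z)$, and average over $z$. By \eqref{eq:onestep},
\[
\int_S|\bar\rho_n(\theta+y')-\bar\rho_n(\theta)|^2d\theta\le C\mathcal F_n .
\]
Splitting $y$ into $\lceil|y|/(r\gamma)\rceil$ equal increments and using the triangle inequality proves \eqref{eq:transl}.

Let $\bar\rho_n^s(\theta)$ be the average of $\bar\rho_n$ over $\ball(\theta,s)$. Since $\int\bar\rho_n\le1$, we have $\int(\bar\rho_n^s)^2\le Cs^{-d}$. Bounding $\bar\rho_n-\bar\rho_n^s$ by \eqref{eq:transl} gives \eqref{eq:nash}.
\end{proof}

\begin{lemma}\label{lem:bounds}
Assume (A1--4), and put $\widetilde W_n=W_n-\frac\kappa8\cE_n\in[W_n/2,W_n]$. Then
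\begin{equation}\label{eq:contract}
\widetilde W_{n+1}\le\Big(1-\frac{\gamma_n}2\Big)\widetilde W_n-\frac\kappa4\cE_n+C\gamma_n^{1-d/2}.
\end{equation}
Moreover, there are $q_0,q_1<\infty$, independent of $m$, such that
\begin{gather}
Q_n\le C\gamma_n^{-q_0},\qquad W_n\le C\gamma_n^{-q_0}e^{\sqrt{M_0/\gamma_n}}\qquad(n\ge m'),\label{eq:crude}\\
W_n\le C\gamma_n^{-d/2}\qquad(n\ge C(m+1)^{q_1}).\label{eq:sharp}
\end{gather}
\end{lemma}

\begin{proof}
For a large constant $R$, the weight in \eqref{eq:energy} is at most $(1-\gamma)e^{\psi_n}+C\gamma\ind_{\{\psi_n\le R\}}$. For $n\ge n_0$, the set $\{\psi_n\le R\}\cap\Theta$ lies in $\ball(0,r)$. Hence
\[
W_{n+1}\le(1-\gamma)W_n-\frac\kappa2\cE_n+C\gamma\Big(\cE_n+\int_{|\theta|\le r}\bar\rho_n^2\,d\theta\Big).
\]
By \eqref{eq:nash} with $s=\epsilon\sqrt\gamma$, the last term is at most $C(\gamma+\epsilon^2)\mathcal F_n+C\epsilon^{-d}\gamma^{1-d/2}$. Choose $\epsilon$, and then $n_0$, so that $C(\gamma+\epsilon^2)\le\kappa/8$. As $\frac\kappa8\gamma^{3/2}Q_n\le\frac\gamma2W_n$, we get
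\[
W_{n+1}\le\Big(1-\frac\gamma2\Big)W_n-\frac{3\kappa}8\cE_n+\frac\kappa8\cE_{n+1}+C\gamma^{1-d/2}.
\]
This implies \eqref{eq:contract}. Since $\gamma_n$ decreases, it follows that
\begin{equation}\label{eq:propagate}
W_n\le2W_k+C\gamma_n^{-d/2}\qquad(n\ge k\ge m').
\end{equation}

It remains to control the start of the run. We have $Q_{m'}\le C$ and $W_{m'}\le C\exp\sqrt{M_0/\gamma_{m'}}$. This follows from (A3) if $m\ge n_0$, and from \eqref{eq:cov} if $m<n_0$. Write $t=t_n-t_{m'}$. Lemma \ref{lem:energy} and H\"older's inequality give
\[
Q_n\le Ce^{Ct},\qquad W_{n+1}\le e^{C\gamma}\,W_n^{1-b\gamma}Q_n^{b\gamma}.
\]
By induction, for a large constant $C_1$,
\[
\log W_n\le e^{-bt}\sqrt{M_0/\gamma_{m'}}+C_1(1+t).
\]
Let $k$ be the first time at which $t\ge b^{-1}\log(1/\gamma_{m'})$. The last two displays prove \eqref{eq:crude} for $n\le k$, and show that $W_k\le C\gamma_{m'}^{-q_0}$ for some $q_0\ge d/2$. For $n\ge k$, \eqref{eq:propagate} gives
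\[
Q_n\le W_n\le C\gamma_{m'}^{-q_0}+C\gamma_n^{-d/2}.
\]
This completes the proof of \eqref{eq:crude}. Finally, $\gamma_n\ge c/(n+1)$, so $k$ is bounded by a polynomial in $m$, and \eqref{eq:sharp} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $M_1=(M_0+M)/2$ and $n\ge n_0$. If $V\le v_n$ and $\theta'\notin\Theta$, then $|\theta'-\theta|\le v\gamma^{7/8}$, so $w(\theta)\ge M_1$. By the Cauchy--Schwarz inequality, the run is killed at time $n+1$ with probability at most
\[
\big\{Q_n\,\mu(V>v_n)\big\}^{1/2}+\big\{W_n\,\mathrm{Leb}(\Theta)\,e^{-\sqrt{M_1/\gamma_n}}\big\}^{1/2}.
\]
By \eqref{eq:crude} and (A2), this decays faster than any power of $n$, uniformly in $m\le n$. Summing over $m$ proves the first bound.

Let $I_m$ be the event that a run starts at time $m$. The law of $(\theta_n,X_n)$ is
\begin{equation}\label{eq:mixture}
\sum_{m\le n}\PP(I_m)\,\rho_n^{(m)}\mu,
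\end{equation}
where the superscript records the starting time. Consider a term with $n\ge C(m+1)^{q_1}$. Since $\psi_n(\theta)\ge|\theta|/\sqrt{L\gamma_n}$, \eqref{eq:sharp} gives
\[
\int|\theta|^q\rho_n^{(m)}d\mu\le W_n^{1/2}\Big(\int_\Theta|\theta|^{2q}e^{-\psi_n}d\theta\Big)^{1/2}\le C_q\gamma_n^{q/2}.
\]
We have $\sum_m\PP(I_m)\le C$. The remaining terms have total mass smaller than any power of $1/n$, and $\Theta$ is bounded. This proves the second bound. The almost sure statements follow from the Borel--Cantelli lemma.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:limit}}\label{app:limit}

Throughout this section we assume (A1--5).

\begin{lemma}\label{lem:ell}
For almost every $u$, the kernel $K^\infty_u$ satisfies (A1) with respect to $\pi_\star$. The field $D$ is bounded and uniformly elliptic almost everywhere.
\end{lemma}

\begin{proof}
Using \eqref{eq:blowup} and \eqref{eq:tv}, pass to the limit in $\pi_\theta(K_\theta\chi)=\pi_\theta(\chi)$ and $\mathrm{Var}_{\pi_\theta}(K_\theta\chi)\le(1-\kappa)\mathrm{Var}_{\pi_\theta}(\chi)$. Do this for $\chi$ in the countable class $\mathcal S$ from the proof of Corollary \ref{cor:clt}. The first claim follows by density, and it implies that the series \eqref{eq:D} converges geometrically.

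Write $K=K^\infty_u$, $f=y\cdot\xi_\star$ and $\hat f=\sum_{k\ge0}K^kf$, so that $f=\hat f-K\hat f$. With norms in $L^2(\pi_\star)$,
\[
y\cdot D(u)y=\tfrac12\big(\|\hat f\|^2-\|K\hat f\|^2\big)\ge\tfrac\kappa2\|\hat f\|^2\ge\tfrac\kappa8\|f\|^2 .
\]
The matrix $\Gamma=\pi_\star(\xi_\star\xi_\star^\top)$ is positive definite by (A4), which proves ellipticity.
\end{proof}

Let $\mathcal C$ be the vector space of functions $Z$ on $\R\times\R^d$ with the following properties: $\operatorname*{ess\,sup}_t\int Z^2e^{c_0|u|}du<\infty$ for some $c_0>0$; $\nabla Z\in L^2_{\rm loc}$; and, in the sense of distributions,
\begin{equation}\label{eq:pde}
\partial_tZ=\dv\big(D(u)\nabla Z+Bu\,Z\big).
\end{equation}

\begin{lemma}\label{lem:liouville}
If $Z\in\mathcal C$ and $\int Z(t,u)du=0$ for almost every $t$, then $Z=0$.
\end{lemma}

\begin{proof}
Locally, $Z\in L^2_tH^1_u$ and $\partial_tZ\in L^2_tH^{-1}_u$, so the usual chain rule applies. Test \eqref{eq:pde} with $Z\varphi^2$, where $\varphi$ is a cut-off between $\ball(u_0,1)$ and $\ball(u_0,2)$. This gives
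\[
\int_t^{t+1}\!\!\int_{\ball(u_0,1)}|\nabla Z|^2\le C(1+|u_0|^2)e^{-c_0|u_0|}\qquad\text{for all }t,u_0 .
\]
Thus the flux $F=D\nabla Z+BuZ$ is integrable on $[t,t+1]\times\R^d$.

The Aubin--Lions lemma \cite{simon} states that, on a bounded cylinder, a set bounded in $L^2_tH^1_u$ with time derivatives bounded in $L^2_tH^{-1}_u$ is relatively compact in $L^2$. Together with the tail bound, it shows that the time translates of $Z$ are relatively compact in $L^1([-T,T]\times\R^d)$ for every $T$. Their limit points belong to $\mathcal C$.

Take a smooth convex $\eta$ with $\eta=0$ on $(-\infty,0]$, $\eta'=1$ on $[\delta,\infty)$ and $\eta''\le2/\delta$. Then
\[
\partial_t\eta(Z)-\dv(\eta'(Z)F)=-\eta''(Z)\nabla Z\cdot F\le2\,\ind_{\{0<Z<\delta\}}|\nabla Z||Bu| .
\]
Letting $\delta\to0$ shows that $\dv(D\nabla Z_++BuZ_+)-\partial_tZ_+$ is a non-negative measure. As the flux is integrable, the mass of this measure on a time interval equals the decrease of $\int Z_+du$ over that interval. So $\int Z_+du$ is non-increasing in $t$. It is also bounded, and we call $z$ its limit as $t\to-\infty$.

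Let $Y\in\mathcal C$ be a limit point of $Z(\cdot-j,\cdot)$ as $j\to\infty$. Then $\int Ydu=0$ and $\int Y_+du=z$ for almost every $t$. By the previous paragraph applied to $Y$, the function $P=Y_+$ solves \eqref{eq:pde}. Test its equation with $\varphi^2/(P+\delta)$, where $\varphi\in C_c^\infty(\R^d)$ and $0<\delta<1/2$. Ellipticity and Young's inequality give, for some $c_1>0$,
\[
\frac d{dt}\int\varphi^2\log(1+P/\delta)\,du\ge c_1\int\varphi^2|\nabla\log(1+P/\delta)|^2du-C_\varphi .
\]
Hence $\int_0^1\!\int\varphi^2|\nabla\log(1+P/\delta)|^2\le C_\varphi\log(1/\delta)$. As $\delta\to0$, the functions $\log(1+P/\delta)/\log(1/\delta)$ converge to $\ind_{\{P>0\}}$ locally in $L^1$, and their gradients tend to zero locally in $L^2$.

Therefore, for almost every $t\in(0,1)$, either $Y(t,\cdot)>0$ almost everywhere or $Y(t,\cdot)\le0$ almost everywhere. The first case contradicts $\int Ydu=0$, so $z=0$. Thus $Z_+=0$, and $Z=0$ because its integral vanishes.
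\end{proof}

We now fix a run, and allow constants to depend on its starting time. Let $\varrho$ be the probability that it is never killed. In any expression with index $n$, $\theta$ stands for $\sqrt{\gamma_n}\,u$. Define
\[
G_n(u)=\gamma_n^{d/2}\bar\rho_n(\theta),\qquad R_n(u,x)=\gamma_n^{(d-1)/2}\tilde\rho_n(\theta,x),
\]
both extended by zero for $\theta\notin\Theta$. With respect to $du\,\pi_\theta(dx)$, the pair $(u_n,X_n)$ has density $G_n+\sqrt{\gamma_n}R_n$, and $(u_n,X')$ has density $G_n+\sqrt{\gamma_n}K^*R_n$. Put
\[
\|R_n\|^2=\int\pi_\theta(R_n^2)du=\gamma_n^{d/2-1}\cE_n .
\]
By \eqref{eq:steps}, $\gamma_n$ varies by a bounded factor while $t_n$ ranges over a unit interval. For large $n$ and $t$, \eqref{eq:sharp} and summation of \eqref{eq:contract} therefore give
\begin{equation}\label{eq:apriori}
\int G_n^2e^{|u|/\sqrt L}du+\gamma_n\|R_n\|^2\le C,\qquad\sum_{n:\,t\le t_n\le t+1}\gamma_n\|R_n\|^2\le C .
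\end{equation}
For fixed $S$, $|y|\le1$ and large $n$, \eqref{eq:transl} becomes
\begin{equation}\label{eq:transl2}
\int_{|u|\le S}|G_n(u+y)-G_n(u)|^2du\le C(\sqrt{\gamma_n}+|y|)^2\big(1+\|R_n\|^2+\|R_{n+1}\|^2\big).
\end{equation}

Given a sequence $\tau_j\to\infty$, define, for $t_n\le\tau_j+t<t_{n+1}$,
\[
G^j(t)=G_n,\qquad R^j(t)=R_n\,(p_\theta/p_0)^{1/2}.
\]
By \eqref{eq:apriori}, along a subsequence $G^j\to G$ weakly in $L^2(dt\,du)$ and $R^j\to R$ weakly in $L^2(dt\,du\,d\pi_\star)$, on every bounded time interval.

\begin{lemma}\label{lem:identify}
Every such limit $G$ is non-negative, belongs to $\mathcal C$, and satisfies $\int G(t,u)du=\varrho$ for almost every $t$.
\end{lemma}

\begin{proof}
The weighted bound in \eqref{eq:apriori} passes to the limit. It also gives tightness, so the mass of $G$ is $\lim_n\int G_n=\varrho$. By \eqref{eq:transl2} and weak lower semicontinuity,
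\[
\int_t^{t+1}\!\!\int|G(t',u+y)-G(t',u)|^2du\,dt'\le C|y|^2 .
\]
So $\nabla G\in L^2_{\rm loc}$. It remains to prove \eqref{eq:pde}.

\emph{Step 1: two balance equations.} Fix $\varphi\in C_c^\infty(\R^d)$, and $S$ such that $\varphi$ is supported in $\ball(0,S-1)$. On $\mathsf A_n$, the new rescaled position is
\[
u'=(\gamma_n/\gamma_{n+1})^{1/2}\big(u+\sqrt\gamma H(\theta,x)\big).
\]
For large $n$, both $\varphi(u)$ and $\varphi(u')$ vanish unless $|u|\le S$. In that region, \eqref{eq:steps} and (A5) give $u'-u=\sqrt\gamma\,\xi_\theta-\gamma Bu+o(\gamma)V$, uniformly. Hence
\[
\varphi(u')=\varphi(u)+\sqrt\gamma\,\nabla\varphi\cdot\xi_\theta-\gamma\nabla\varphi\cdot Bu+\frac\gamma2\xi_\theta^\top\nabla^2\varphi\,\xi_\theta+o(\gamma)V^3 .
\]
Integrate this against the law of $(u_n,X')$. By \eqref{eq:apriori}, (A2) and the Cauchy--Schwarz inequality, the integral of $V^3$ over $\{|u|\le S\}$ is bounded. Its integral over the part of that set outside $\mathsf A_n$, where $V>v_n$, is $o(\gamma)$. Also $\pi_\theta(\xi_\theta\xi_\theta^\top)\to\Gamma$ as $\theta\to0$, by (A2) and \eqref{eq:tv}. We obtain
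\begin{equation}\label{eq:macro}
\int\varphi\,\frac{G_{n+1}-G_n}{\gamma_n}\,du=\int\nabla\varphi\cdot\pi_\theta(R_nK_\theta\xi_\theta)\,du+\int\Big(\frac12\operatorname{tr}(\Gamma\nabla^2\varphi)-Bu\cdot\nabla\varphi\Big)G_n\,du+e_n .
\end{equation}
Here and below, $e_n$ denotes a term of size $o(1)(1+\|R_n\|+\|R_{n+1}\|)$.

Next let $\chi$ be bounded, and put $\chi_\theta=\chi-\pi_\theta(\chi)$. By \eqref{eq:tv},
\[
\varphi(u')\chi_{\theta'}(x)=\big(\varphi(u)+\sqrt\gamma\,\nabla\varphi\cdot\xi_\theta\big)\chi_\theta(x)+O(\gamma)V^2\ind_{\{|u|\le S\}}.
\]
Integrate in the same way and divide by $\sqrt\gamma$. The leading terms vanish because $\chi_\theta$ is centred, and we are left with
\begin{equation}\label{eq:micro}
\int\varphi\,\pi_{\sqrt{\gamma_{n+1}}u}(R_{n+1}\chi)\,du=\int\varphi\,\pi_\theta(R_nK_\theta\chi)\,du+\int G_n\nabla\varphi\cdot\pi_\star(\xi_\star\chi)\,du+e_n .
\end{equation}

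\emph{Step 2: convergence of the coefficients.} By \eqref{eq:tv}, $(p_\theta/p_0)^{1/2}\to1$ in $L^2(\pi_\star)$ as $\theta\to0$. As $K_\theta\chi$ is bounded, \eqref{eq:blowup} gives
\[
(p_\theta/p_0)^{1/2}K_\theta\chi\longrightarrow K_u^\infty\chi\quad\text{strongly in }L^2(\ball(0,S)\times\mathsf X,\,du\,d\pi_\star).
\]
Likewise $(p_\theta/p_0)^{1/2}K_\theta\xi_\theta\to K^\infty_u\xi_\star$. To see this, approximate $\xi_\star$ by a bounded vector-valued $\chi$, and use
\[
\|K_\theta(\xi_\theta-\chi)\|_{L^2(\pi_\theta)}\le\|\xi_\theta-\chi\|_{L^2(\pi_\theta)}\longrightarrow\|\xi_\star-\chi\|_{L^2(\pi_\star)} .
\]
These strong limits can be paired with the weak limit of $R^j$.

\emph{Step 3: passage to the limit.} Let $\phi\in C_c^\infty(\R)$. Multiply \eqref{eq:micro} by $\gamma_n\phi(t_n-\tau_j)$ and sum over $n$. Shifting the index on the left changes the weights by $o(\gamma_n)$. By \eqref{eq:apriori}, this change and the terms $e_n$ disappear as $j\to\infty$. After integrating by parts in $u$, we find that for almost every $(t,u)$,
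\begin{equation}\label{eq:cell}
\pi_\star\big(R\,(\chi-K^\infty_u\chi)\big)=-\nabla G\cdot\pi_\star(\xi_\star\chi).
\end{equation}
The space $L^2(\pi_\star)$ is separable and both sides are continuous in $\chi$. So, outside one null set of $(t,u)$, \eqref{eq:cell} holds for all $\chi\in L^2(\pi_\star)$. We may then take for $\chi$ the components of $\sum_{k\ge1}(K_u^\infty)^k\xi_\star$, which gives
\[
\pi_\star(R\,K_u^\infty\xi_\star)=-\big(D(u)-\tfrac12\Gamma\big)\nabla G .
\]
Now multiply \eqref{eq:macro} by $\gamma_n\phi(t_n-\tau_j)$, sum by parts, and let $j\to\infty$. With the last identity, this yields
\[
\iint\phi'\varphi\,G\,du\,dt=\iint\phi\,\nabla\varphi\cdot(D\nabla G+BuG)\,du\,dt,
\]
which is \eqref{eq:pde}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $G$ be a limit as in Lemma \ref{lem:identify}. Lemma \ref{lem:liouville}, applied to the difference between $G$ and any time translate of $G$, shows that $G$ does not depend on $t$. There are finitely many restarts, so some run has $\varrho>0$. For that run, $G/\varrho$ is a probability density that solves \eqref{eq:stat} in the stated class. Uniqueness follows from Lemma \ref{lem:liouville}. For any run, every limit is then $\varrho G_\infty$.

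We next pass from time averages to fixed times. By \eqref{eq:macro} and \eqref{eq:apriori}, for large $k$,
\[
\Big|\int\varphi\,(G_n-G_k)\,du\Big|\le C_\varphi\sqrt{t_n-t_k}\qquad\text{if }0\le t_n-t_k\le1 .
\]
Hence $G_n\to\varrho G_\infty$ weakly in $L^2(\R^d)$. The convolutions of $G_n$ with a fixed mollifier therefore converge strongly on bounded sets. Combining this with \eqref{eq:transl2} and the tail bound in \eqref{eq:apriori}, we get, for every sequence $\tau_j\to\infty$,
\begin{equation}\label{eq:strongavg}
\int_{-1}^0\|G^j(t)-\varrho G_\infty\|_2^2\,dt\longrightarrow0 .
\end{equation}

Put $\widehat Q_n=\gamma_n^{d/2}Q_n=\|G_n\|_2^2+\gamma_n\|R_n\|^2$. Lemma \ref{lem:energy} gives $\widehat Q_n\le e^{C(t_n-t_k)}\widehat Q_k$ for large $k\le n$. Fix $0<\delta<1$, and average this inequality with weights $\gamma_k$ over $t_n-\delta\le t_k<t_n$. By \eqref{eq:strongavg} and \eqref{eq:apriori}, the average of $\widehat Q_k$ tends to $\|\varrho G_\infty\|_2^2$. Letting $\delta\to0$,
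\[
\limsup_n\big(\|G_n\|_2^2+\gamma_n\|R_n\|^2\big)\le\|\varrho G_\infty\|_2^2 .
\]
Together with weak convergence, this shows that $G_n\to\varrho G_\infty$ in $L^2$ and $\gamma_n\|R_n\|^2\to0$.

By tightness and \eqref{eq:tv}, the sub-probability law of $(u_n,X_n)$ in the run converges in total variation to $\varrho\,G_\infty(u)du\otimes\pi_\star$. Since $\sum_m\PP(I_m)<\infty$, dominated convergence in \eqref{eq:mixture} shows that the full law converges to a multiple of $G_\infty(u)du\otimes\pi_\star$. That multiple must be one. The moments converge because Theorem \ref{thm:rate} gives uniform integrability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diff}}\label{app:diff}

We verify (A1--4) with constants that do not depend on $l\ge l_0$. For Lipschitz coefficients, the Euler scheme has moments of all orders bounded uniformly in $l$, and its mean square error is $O(\Delta_l)$ \cite{kp}. By (D1), these bounds are uniform on $\Theta^+$. Jensen's inequality then gives $\ell_l,\ell\ge-C$. As $g_\theta$ is bounded and Lipschitz,
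\begin{equation}\label{eq:llerr}
\sup_{\Theta^+}|\ell_l-\ell|\le C\Delta_l^{1/2}.
\end{equation}

\emph{(A1).} We use a simple form of the minorization in \cite{alv}. Each selection in the conditional particle filter chooses a particle at $x_k$ with probability at least $g_\theta(x_k,y_k)/(N\bar g)$. Summing over the $(N-1)^T$ ancestral lines that avoid the reference path gives
\[
K_{\theta,l}(x,\cdot)\ge\Big(\frac{N-1}{N\bar g}\Big)^Te^{\ell_l(\theta)}\pi^l_\theta\ge(2\bar g)^{-T}e^{-C}\pi^l_\theta .
\]

\emph{(A2).} Work under the Euler law with any parameter $\vartheta\in\Theta^+$. Each $\theta$-derivative of $U_l$ of order at most three is the sum of a discrete stochastic integral, a Riemann sum and $T$ observation terms, all with integrands of polynomial growth. By Burkholder's inequality, its moments are bounded uniformly in $(l,\theta,\vartheta)$. For $q>d$, Morrey's inequality
\[
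\sup_{\Theta^+}|F|^q\le C_q\int_{\Theta^+}\big(|F|^q+|\nabla F|^q\big)d\theta
\]
then bounds all moments of $V_l$. The measure $\pi^l_\vartheta$ is at most a constant times the Euler law, so the same bounds hold under $\pi_\vartheta^l$.

The derivatives of $\ell_l$ of orders one to three are polynomials in such moments, so they are uniformly bounded. In particular, the gradient $\nabla_\theta U_l-\nabla\ell_l$ of the log-density is at most $CV_l$ in norm.

\emph{(A3).} These bounds, \eqref{eq:llerr} and the Arzel\`a--Ascoli theorem give $\ell_l\to\ell$ in $C^2$. By (D2), $\theta_\star$ is interior and is the unique maximizer of $\ell$ on $\Theta$. So for $l\ge l_0$, the functions $\ell_l$ are uniformly strongly concave on a fixed ball about $\theta_\star$, and have a unique maximizer $\theta^l_\star\to\theta_\star$. On the rest of $\Theta$, both $|\nabla\ell_l|$ and $w_l:=\ell_l(\theta_\star^l)-\ell_l$ are bounded away from zero. Hence, for some $L$ and $\omega>0$,
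\[
w_l(\theta)\ge|\theta-\theta^l_\star|^2/L,\qquad\nabla w_l\cdot\nabla\ell_l=-|\nabla w_l|^2\le-\omega w_l\qquad\text{on }\Theta .
\]
Take $c>1/\omega$. By (D2), there are $M_0<M$ such that $w_l\le M_0$ on $\Theta_0$ and $w_l\ge M$ on a fixed neighbourhood of $\partial\Theta$. Interpolating to the constant $M$ just outside $\Theta$, with a fixed cut-off, extends $w_l$ to $\R^d$ as required.

For small $\delta$, Markov's inequality shows that an Euler path satisfies $\prod_kg_\theta\ge\delta$ with probability at least $1/2$. Thus $d\nu/d\mu\le2\bar g^T/(\delta\,\mathrm{Leb}(\Theta_0))$.

\emph{(A4).} This follows from the added noise, as explained in Section \ref{sec:ass}.

Theorem \ref{thm:rate} now gives the uniform moment bound. By \eqref{eq:llerr},
\[
|\theta^l_\star-\theta_\star|^2\le Lw_l(\theta_\star)\le2L\sup_\Theta|\ell_l-\ell|\le C2^{-l/2}.
\]
The triangle inequality therefore gives $\E|Y_{l,p}-Y_{l,p-1}|^2\le C2^{-l/2-p}$ for all $l\ge l_0$ and $p\ge0$, whatever the coupling. Consequently
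\[
\E|\widehat\theta_\star|^2\le C\sum_{l,p}(l+1)^{-2}(p+1)^{-2}<\infty .
\]
The series $\E\widehat\theta_\star=\sum_{l,p}\E[Y_{l,p}-Y_{l,p-1}]$ converges absolutely. Summing over $p$ gives $\theta^l_\star-\theta^{l-1}_\star$, with $\theta_\star^{l_0-1}=0$. Summing over $l$ then gives $\theta_\star$. \qed

\end{document}
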